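# Action Mappings Are Complete for Knowledge Transfer in MDP's

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge transfer in reinforcement learning (RL) often relies on an *action mapping*, a fixed rule for replacing the actions of one set by those of another. Existing theory shows that a good mapping suffices for transfer. This paper proves the converse. Suppose that on every task in a domain, the best policy over action set $\mathcal B$ is within $\epsilon$ of the best policy over $\mathcal A$, relative to the task's range of payoffs. Then a *single* randomized, memoryless mapping carries *every* policy on *every* task from $\mathcal A$ to $\mathcal B$ with loss $O(\epsilon)$. The constant is independent of the horizon and of the numbers of states, actions, and outcomes. When payoffs are confined to a prescribed interval, the loss is $O(\epsilon^{1/3})$, and this exponent is optimal. We also prove a version for partially observed tasks in which the two agents have different sensors. Finally, we give a polynomial-time algorithm that learns from one task a nearly smallest action set that is good for all tasks.

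## Introduction

An RL agent is often asked to work with actions other than the ones for which its knowledge was acquired. A large action set may be pruned to speed up learning (Sherstov & Stone 2005), or a simulated robot may be exchanged for a physical one (Hanna & Stone 2017). The usual remedy is a mapping from old actions to new ones (Taylor, Stone, & Liu 2007). However, a mapping looks far weaker than relearning. It knows nothing of the task, remembers nothing, and cannot correct its own errors. An agent that relearns can pick different substitutes in different tasks, or adopt another strategy altogether.

This paper shows that, in the worst case over the tasks of a domain, that freedom is worth only a constant factor. For a single decision, such a statement is the randomization criterion of Blackwell (1953) and Le Cam (1964). Applying their criterion at every step multiplies the loss by the horizon $H$, so that a 1% loss yields no guarantee after a hundred steps. We remove the factor $H$.

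The argument rests on the related-task formalism of Sherstov and Stone, in which a domain fixes the local dynamics and a task wires them together. If an action has no adequate substitute, we wire a task that exposes this defect again and again, whatever the agent does. The number of possible repetitions turns out to match the number of times that the defect can hurt a mapping.

Our contributions are: (i) a horizon-free completeness theorem for action mappings, with the optimal exponent for bounded payoffs; (ii) an extension to agents that differ in their sensors as well as their actions; and (iii) *adversarial task perturbation* (ATP), an algorithm for Sherstov and Stone's problem of finding a domain's useful actions from one task. Its guarantee covers every task in the domain, however dissimilar.

## Preliminaries

Fix a discount factor $\gamma\in[3/4,1)$, and let $\beta=1-\gamma$ and $H=1/\beta$. Rewards lie in $[0,1]$. The *return* is normalized as $\beta\sum_t\gamma^t r_t$, so that it also lies in $[0,1]$.

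**Domains and Tasks** Following Sherstov and Stone, a *domain* has finite sets of actions, *classes* $\mathcal C$, and *outcomes* $\mathcal O$. In class $c$, action $a$ earns reward $r_{c,a}$ and produces an outcome with distribution $\mathbf p_{c,a}$. A *task* consists of a finite state set $\mathcal S$, a classification $\kappa:\mathcal S\to\mathcal C$, and a next-state function $\eta:\mathcal S\times\mathcal O\to\mathcal S$. Each task is a Markov decision process (MDP).

As in their randomized task perturbation (RTP), a task may have *fixed-valued states*. Reaching one of value $f$ at time $t$ ends the episode and adds $\gamma^tf$ to the return. A task is *standard* if its fixed values lie in $[0,1]$, the interval used by RTP. It is *wide* if they lie in $[-1,2]$. The *range* of an arbitrary task is the length of the smallest interval containing $[0,1]$ and all its fixed values.

Policies may be randomized and may depend on past states and actions. We write $V^\pi$ for the value of $\pi$, and $V^*_{\mathcal A}$ for the optimal value attainable with action set $\mathcal A$.

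## A Formalism for Comparing Action Sets

Let $\mathcal A$ and $\mathcal B$ be nonempty sets of actions of a domain. In action pruning $\mathcal B\subseteq\mathcal A$, but we do not require this.

**Definition 1** *The* relearning loss *$L=L(\mathcal A,\mathcal B)$ is the supremum of $V^*_{\mathcal A}(s)-V^*_{\mathcal B}(s)$ over all standard tasks and states $s$. The same supremum over wide tasks is denoted $L^+$.*

An *action mapping* $\mu$ assigns to each class $c$ and action $a\in\mathcal A$ a *lottery* $\mu(c,a)$, that is, a distribution over $\mathcal B$. The mapped policy $\mu\pi$ runs $\pi$ unchanged, but executes an action drawn from $\mu(c,a)$ whenever $\pi$ proposes $a$ in class $c$.

**Definition 2** *The* loss *of $\mu$ is the supremum of $V^\pi(s)-V^{\mu\pi}(s)$ over all standard tasks, policies $\pi$ over $\mathcal A$, and states $s$. The* mapping loss *$M=M(\mathcal A,\mathcal B)$ is the infimum of this loss over $\mu$.*

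We define $L_{\rm rel}$ and $M_{\rm rel}$ in the same way, except that fixed values are unrestricted and each difference is divided by the range of the task. Clearly $L\le M$ and $L_{\rm rel}\le M_{\rm rel}$.

For example, in Sherstov and Stone's grid world an action has a direction and a speed $p\in[0.5,0.9]$. Its outcome probabilities are affine in $p$, and its unnormalized cost is $p^2$. Map $p$ to the lottery with mean $p$ on the two nearest of the speeds $0.5$, $0.7$, and $0.9$. This preserves the outcome probabilities and costs at most $0.01$ more per step, so twelve actions can stand in for all the others on every map. In general the outcome probabilities cannot be preserved, and the question is which errors are tolerable.

## Action Mappings: A Completeness Theorem

Our main result is the following (all proofs are in the Appendix).

**Theorem 1** *For every domain and all action sets $\mathcal A$ and $\mathcal B$:*

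*(a) $L_{\rm rel}\le M_{\rm rel}\le576\,L_{\rm rel}$;*

*(b) $L\le M\le192\,L^+$;*

*(c) $M\le11\,L^{1/3}$.*

Parts (a) and (b) give the tasks some room beyond the interval $[0,1]$. Without that room, the cube root is unavoidable.

**Theorem 2** *For every sufficiently small $y>0$, there is a domain with one class, four outcomes, $|\mathcal A|=1$, $|\mathcal B|=3$, and $H=y^{-2}$ in which $L\le2y^3$ and $M=\Omega(y)$.*

**A One-Step Test** Theorem 1 comes from a test that involves no tasks. An *outcome value vector* (OVV) $\mathbf v\in[0,1]^{\mathcal O}$ assigns a value to each outcome. Under $\mathbf v$, action $a$ is worth
$$q_{c,a}(\mathbf v)=\beta r_{c,a}+\gamma\,\mathbf p_{c,a}\cdot\mathbf v .$$
Define the *gap* and the *tolerance* of a substitute $b$ by
$$g_{c,a,b}(\mathbf v)=q_{c,a}(\mathbf v)-q_{c,b}(\mathbf v),\qquad w_{c,a,b}(\mathbf v)=\beta+\gamma\sum_o\mathbf p_{c,b}(o)\big(v_o-q_{c,a}(\mathbf v)\big)^2 .$$
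Both are affine in $(\mathbf p_{c,b},r_{c,b})$, so they extend to lotteries by averaging. We drop subscripts and arguments when they are clear.

**Definition 3** *A lottery $\nu$* passes at level $\epsilon$ *for $(c,a)$ if*
$$g_{c,a,\nu}(\mathbf v)\le\epsilon\,w_{c,a,\nu}(\mathbf v)\quad\text{for all }\mathbf v\in[0,1]^{\mathcal O}.\tag{1}$$
*The* deficiency *$D$ is the least $\epsilon\ge0$ at which every pair $(c,a)$ has a passing lottery.*

Informally, a situation with tolerance $w$ can recur about $1/w$ times. After that, either discounting has ended the episode or the random changes in value have crossed the available range. The total damage is therefore about $g/w$. The proof makes both directions of this estimate rigorous:
$$M\le4D\qquad\text{and}\qquad\min\{1,D\}\le48\,L^+.\tag{2}$$
Finding a passing lottery is a convex problem. When none exists at level $\epsilon\le1$, the proof builds a wide task with $O(H/\epsilon)$ states on which every policy over $\mathcal B$ loses $\Omega(\epsilon)$.

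**Detrimental Action Mappings** The tolerance matters for the choice of mapping, not only for its analysis. Consider three actions with reward 1 and outcome distributions
$$a:\left(\tfrac12,\tfrac12,0\right),\qquad b_1:\left(\tfrac12+\beta,\tfrac12-\beta,0\right),\qquad b_2:\left(\tfrac12-\tfrac\beta4,\tfrac12-\tfrac\beta4,\tfrac\beta2\right).$$
A lottery with weight $t$ on $b_2$ is at total variation distance $\beta\max\{1-3t/4,\,t/2\}$ from $a$. The classical one-step criterion therefore picks $t=4/5$. If the first two outcomes loop and the third leads to value 0, this choice loses $0.4\gamma/(1+0.4\gamma)>0.23$. By Lemma 3, mapping $a$ to $b_1$ loses at most $14/\sqrt H$ on every standard task.

**Notes on Theorem 1** Randomization is necessary. If $a$ is a fair coin and $\mathcal B$ consists of the two deterministic actions, all with equal rewards, then $L^+=0$, yet a deterministic mapping loses at least $\gamma/2$.

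Fixed-valued states are dispensable in part (c) if some class always pays 0 and another always pays 1. Every number in $[0,1]$ has the form $\beta\sum_t\gamma^te_t$ with $e_t\in\{0,1\}$, so a corridor of such states approximates any fixed value.

The proof uses finiteness of the action sets only through compactness of the set of pairs $(\mathbf p_{c,a},r_{c,a})$. It therefore covers continuous action sets with this property, for policies that randomize among finitely many actions at a time.

**Extension to Different Sensors** Let a *body* consist of an action set $\mathcal A$, a finite signal set $\mathcal Y_{\mathcal A}$, rewards $r_{c,a}$, and distributions $\mathbf p_{c,a}$ over $\mathcal O\times\mathcal Y_{\mathcal A}$. A *hidden-state task* has a finite state set with classes and fixed values as before. It also specifies a start distribution, a *cue* for each state, and a finite set of *answers*.

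At each step the agent sees the cue, acts, receives its signal, and gives an answer. It observes nothing else. The next state is drawn from a task-specific distribution that depends on the state, the outcome, and the answer. Answers play the role of the decisions in Blackwell's theory.

An *adapter* assigns to each $a\in\mathcal A$ a lottery over pairs $(b,f)$, where $b\in\mathcal B$ and $f:\mathcal Y_{\mathcal B}\to\mathcal Y_{\mathcal A}$. It executes $b$, applies $f$ to the signal, and hands the result to the policy. It has no memory and does not see even the class.

**Theorem 3** *Suppose that on every wide hidden-state task, the optimal value with body $\mathcal B$ is at least the optimal value with body $\mathcal A$ minus $\epsilon$. Then a single adapter runs every policy for $\mathcal A$ on $\mathcal B$, in every standard hidden-state task, with loss at most $192\,\epsilon$.*

## Adversarial Task Perturbation

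We return to fully observed tasks and to learning from one *auxiliary* task, which we take to have no fixed-valued states. Call a state *revealing* if its outcomes lead to distinct states, as in an open cell of the grid world. We assume that every class has a revealing state in the auxiliary task. Some such assumption is needed, since outcomes that always lead to the same state cannot be told apart. The learner knows $d=|\mathcal O|$, but not $\kappa$, $\eta$, or which states are revealing.

RTP draws artificial values at random and keeps the actions that are optimal for them. ATP (Figure 1) searches for values under which a candidate set fails the test. It then raises the relevance of every action that would have been adequate. Hats denote quantities computed from empirical transition frequencies, with each state treated as its own class, and $\epsilon_1$ is a constant multiple of $\epsilon$.

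> **for** $N=1,2,4,\ldots$ up to $2|\mathcal A|$, set all relevances to 1 and **repeat** $O(N\log|\mathcal A|+\log(2/\delta))$ times:
>
> 1. Form $\mathcal B$ from $O(N(d+\log|\mathcal S|)\log2N)$ independent draws, in proportion to relevance.
> 2. Search for $s,a,\mathbf v$ with $\hat g_{s,a,b}(\mathbf v)>\epsilon_1\hat w_{s,a,b}(\mathbf v)$ for all $b\in\mathcal B$.
> 3. **if** none is found, **return** $\mathcal B$.
> 4. Let $\mathcal R=\{b\in\mathcal A:\hat g_{s,a,b}(\mathbf v)\le\epsilon_1\hat w_{s,a,b}(\mathbf v)\}$.
> 5. **if** $\mathcal R$ holds less than $1/(2N)$ of the total relevance, double the relevances in $\mathcal R$.
>
> **return** $\mathcal A$

Figure 1: The ATP algorithm.

**Theorem 4** *Let $\epsilon,\delta\in(0,1)$. Suppose that for each state of the auxiliary task and each of the domain's $m$ actions, the learner has the reward and*
$$n=\left\lceil5\,dH\epsilon^{-2}\ln(2dm|\mathcal S|/\delta)\right\rceil$$
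*independent transitions. There is an absolute constant $K$ such that (a) and (b) each hold with probability at least $1-2\delta$, in polynomial time.*

*(a) If $L^+(\mathcal A,\mathcal B)\le\epsilon$, the learner finds a lottery for each state and each $a\in\mathcal A$. Assigning to each class the lotteries of any of its revealing states gives a mapping with loss at most $K\epsilon$.*

*(b) Let $N^*$ be the smallest size of a set $\mathcal B^*\subseteq\mathcal A$ with $L^+(\mathcal A,\mathcal B^*)\le\epsilon$. ATP returns $\mathcal B\subseteq\mathcal A$ with*
$$L(\mathcal A,\mathcal B)\le M(\mathcal A,\mathcal B)\le K\epsilon,\qquad|\mathcal B|=O\big(N^*(d+\log|\mathcal S|)\log2N^*\big).$$

*Moreover, for $d\ge2$ and $\epsilon$ below an absolute constant, any learner that achieves (a) with probability $2/3$ needs $n=\Omega(dH/\epsilon^2)$.*

Using the set in (b) on a new task requires no knowledge of that task's classes or next-state function.

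A factor of order $\log|\mathcal S|$ in the size is NP-hard to avoid. Given a set cover instance, take one outcome, a class for each element, and an action for each set, with reward 1 if the set contains the element and 0 otherwise. Covers have $L^+=0$, and all other subsets have $L=1$. Set cover is NP-hard to approximate within $(1-\alpha)\ln|\mathcal C|$ for any fixed $\alpha>0$ (Dinur & Steurer 2014).

## Related Work

Sherstov and Stone (2005) bound the loss of action transfer by the dissimilarity of two tasks' OVV's, and they evaluate RTP empirically. Leffler, Littman, and Edmunds (2007) use the same formalism for model learning. Zhou and Mannor (2025) collect the optimal actions of sampled environments and bound the expected loss under a sub-Gaussian model. Yang (2026) characterizes the loss of an action menu by a distance to a convex hull and relates exact menus to set cover. That work treats approximate loss for the first action only, and menus at all states for zero loss. Theorem 4 restricts the actions at every step, uses one task, and competes with the smallest set in each domain.

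Guarantees for action mappings have started from a local match between the two dynamics. Examples include approximate homomorphisms (Taylor, Precup, & Panangaden 2008), policy adaptation (Song *et al.* 2020), and value-preserving quantization (Sun *et al.* 2026). Their bounds grow with the horizon. Theorem 1 derives the local match from optimal values alone, and loses no horizon factor in doing so.

The closest results are comparison theorems in other fields. The use of the minimax theorem follows Blackwell (1953) and Le Cam (1964). Our adapters have the form of Shannon's (1958) channel inclusions, whose one-step approximate theory is due to Raginsky (2011). Greenshtein (1996) and Renou and Venel (2024) characterize exact dominance of sequential experiments by history-dependent garblings. Deng *et al.* (2008) characterize exact testing preorders of probabilistic processes by simulations. We know of no earlier approximate criterion with a memoryless translation and constants independent of the horizon.

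Several of our tools are known. Lemma 1 is a potential-function form of the total-variance argument (Azar, Munos, & Kappen 2013). Lemma 3 is akin to the Hellinger bounds of Foster, Block, and Misra (2024). The reweighting in ATP is due to Clarkson (1993) and Brönnimann and Goodrich (1995). The new ingredients are the convex test (1), its converse in Lemma 2, and the construction for Theorem 2.

## Conclusion

This paper shows that whenever one action set can replace another throughout a domain, a fixed lottery for each action carries out the replacement. The same holds for sensors, and the underlying test yields a nearly smallest action set from a single task.

The hypothesis of Theorem 1 ranges over all tasks in the formalism, and we do not claim completeness for narrower families such as planar maps. Theorem 2 uses disjoint action sets, so the best exponent in Theorem 1(c) remains open when $\mathcal B\subseteq\mathcal A$. We have not optimized the constants.

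## References

Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91(3).

Blackwell, D. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24(2).

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36(4).

Brönnimann, H., and Goodrich, M. T. 1995. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry* 14.

Canonne, C. L. 2020. A short note on learning discrete distributions. arXiv:2002.11457.

Clarkson, K. L. 1993. Algorithms for polytope covering and approximation. In *Proc. WADS*.

Deng, Y.; van Glabbeek, R.; Hennessy, M.; and Morgan, C. 2008. Characterising testing preorders for finite probabilistic processes. *Logical Methods in Computer Science* 4(4).

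Dinur, I., and Steurer, D. 2014. Analytical approach to parallel repetition. In *Proc. STOC*.

Foster, D. J.; Block, A.; and Misra, D. 2024. Is behavior cloning all you need? Understanding horizon in imitation learning. In *Proc. NeurIPS*.

Greenshtein, E. 1996. Comparison of sequential experiments. *Annals of Statistics* 24(1).

Hanna, J. P., and Stone, P. 2017. Grounded action transformation for robot learning in simulation. In *Proc. AAAI*.

Haussler, D., and Welzl, E. 1987. ε-nets and simplex range queries. *Discrete & Computational Geometry* 2.

Le Cam, L. 1964. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* 35(4).

Leffler, B. R.; Littman, M. L.; and Edmunds, T. 2007. Efficient reinforcement learning with relocatable action models. In *Proc. AAAI*.

Raginsky, M. 2011. Shannon meets Blackwell and Le Cam: Channels, codes, and statistical experiments. In *Proc. ISIT*.

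Renou, L., and Venel, X. 2024. Comparing experiments in discounted problems. arXiv:2405.16458.

Shannon, C. E. 1958. A note on a partial ordering for communication channels. *Information and Control* 1(4).

Sherstov, A. A., and Stone, P. 2005. Improving action selection in MDP's via knowledge transfer. In *Proc. AAAI*.

Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics* 8(1).

Song, Y.; Mavalankar, A.; Sun, W.; and Gao, S. 2020. Provably efficient model-based policy adaptation. In *Proc. ICML*.

Sun, M. M.; Kwon, J.; Riviere, B.; and Murphey, T. 2026. Value-preserving action quantization. arXiv:2610.17252.

Taylor, J.; Precup, D.; and Panangaden, P. 2008. Bounding performance loss in approximate MDP homomorphisms. In *Proc. NIPS*.

Taylor, M. E.; Stone, P.; and Liu, Y. 2007. Transfer learning via inter-task mappings for temporal difference learning. *Journal of Machine Learning Research* 8.

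Yang, Y. 2026. Lossless first-action menus for linear-reward planning. arXiv:2611.19795.

Zhou, Q., and Mannor, S. 2025. Representative action selection for large action space: From bandits to MDPs. arXiv:2511.22104.

## Appendix

### Proof of Theorem 1

We use the minimax theorem in the following form (Sion 1958). If a continuous function on a product of compact convex sets is convex in its first argument and concave in its second, then the minimum over the first and the maximum over the second commute.

**Lemma 1** *Let $\theta\in[0,1]$ and $\epsilon\ge0$. If every lottery of $\mu$ satisfies $g\le\epsilon w$ for all $\mathbf v\in[\theta,1]^{\mathcal O}$, then $\mu$ has loss at most $\theta+4\epsilon$.*

**Proof:** Losses are at most 1, so assume $\epsilon\le1/4$. Let $k=\epsilon/(1-2\epsilon)$, so that $k\le2\epsilon$ and $(1+2k)\epsilon=k$. Let $G(x)=x+kx^2$, applied to vectors coordinatewise.

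Fix $c$, $a$, and $\mathbf v\in[\theta,1]^{\mathcal O}$. Put $\nu=\mu(c,a)$ and $x=q_{c,a}(\mathbf v)\in[0,1]$. Let $Z$ equal $r_{c,\nu}$ with probability $\beta$, and $v_o$ with probability $\gamma\mathbf p_{c,\nu}(o)$. Then $\mathbb EZ=x-g$ and $\mathbb E(Z-x)^2\ge w-\beta$. Since $(1+2kx)g\le(1+2k)\epsilon w=kw$,
$$\mathbb EG(Z)=G(x)-(1+2kx)g+k\,\mathbb E(Z-x)^2\ge G(x)-k\beta .$$
Using $G(r_{c,\nu})\le r_{c,\nu}+k$, we obtain
$$G(q_{c,a}(\mathbf v))\le\beta r_{c,\nu}+\gamma\,\mathbf p_{c,\nu}\cdot G(\mathbf v)+2k\beta.\tag{3}$$

Now fix a standard task and a policy $\pi$. A history $h$ lists states and proposed actions. Let $U(h)$ be the value of following $\pi$ with the added option of quitting at any time for payoff $\theta$. Then $U\ge V^\pi$ and $\theta\le U\le1$. At a state of fixed value $f$ we have $U=\max\{\theta,f\}$. At any other state, of class $c$,
$$U(h)=\max\Big\{\theta,\ \sum_a\pi(a\mid h)\,q_{c,a}(\mathbf v^{h,a})\Big\},$$
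where $v^{h,a}_o$ is the value of $U$ after proposal $a$ and outcome $o$.

Let $E=G(U)-V^{\mu\pi}$. If $h$ ends in a fixed-valued state or $U(h)=\theta$, then $E(h)\le\theta+k$. Otherwise the convexity of $G$, inequality (3), and the Bellman equation for $\mu\pi$ give $E(h)\le2k\beta+\gamma\sup E$. Hence $\sup E\le\max\{\theta+k,2k\}\le\theta+4\epsilon$. Since $V^\pi\le U\le G(U)$, the lemma follows. □

The next lemma is the converse. It allows a distribution $\lambda$ over classes for use in Theorem 3. Theorem 1 needs only a point mass, in which case the construction is an ordinary task.

**Lemma 2** *Fix $a\in\mathcal A$, $\epsilon\in(0,1]$, a distribution $\lambda$ over classes, and OVV's $\mathbf v^c$ such that*
$$\mathbb E_{c\sim\lambda}\big[g_{c,a,b}(\mathbf v^c)-\epsilon\,w_{c,a,b}(\mathbf v^c)\big]\ge0\quad\text{for all }b\in\mathcal B.\tag{4}$$
*Let $J=[x_0-\rho,x_0+\rho]\subseteq[0,1]$ with $\rho\le1/4$, and let $I$ be an interval with $J\subseteq I\subseteq[-1,2]$. Suppose that for all $x\in J$, all $o$, and all $c$ in the support of $\lambda$,*
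$$x^c_o\stackrel{\rm def}{=}v^c_o+\big(x-q_{c,a}(\mathbf v^c)\big)/\gamma\ \in\ I.\tag{5}$$
*Then for every $\xi>0$ there is a task with fixed values in $I$, whose class is drawn from $\lambda$ afresh and unseen at each step, in which $V^*_{\mathcal A}-V^*_{\mathcal B}\ge\epsilon\rho^2/3-4\xi/\beta$ at the start.*

**Proof:** Choose a finite set of *labels* in $I$ that contains $x_0$ and comes within $\xi$ of every point of $I$. The agent sees the current label and starts at $x_0$. A label $x\notin J$ is a state of fixed value $x$. From a label $x\in J$, class $c$ and outcome $o$ lead to the label nearest $x^c_o$.

By (5), for every class $c$ in the support of $\lambda$,
$$\beta r_{c,a}+\gamma\sum_o\mathbf p_{c,a}(o)x^c_o=x,\qquad\beta r_{c,b}+\gamma\sum_o\mathbf p_{c,b}(o)x^c_o=x-g.\tag{6}$$
The first identity shows that always playing $a$ earns at least $x_0-\xi/\beta$.

To bound the value under $\mathcal B$, let $k=\epsilon/3$ and
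$$W(x)=x+k\big((x-x_0)^2-\rho^2\big).$$
Fix $x\in J$, $c$, and $b$. Write $u=x-x_0$, $q=q_{c,a}(\mathbf v^c)$, and
$$e_o=x^c_o-x=(v^c_o-q)+\beta(x-q)/\gamma .$$
Take expectations over $o\sim\mathbf p_{c,b}$. By (6), and because $|x-q|\le1$ and $2\beta\le\gamma$,
$$\gamma\,\mathbb Ee_o=\beta(x-r_{c,b})-g,\qquad\gamma\,\mathbb Ee_o^2\le2(w-\beta)+2\beta^2/\gamma\le2w-\beta .$$
Therefore
$$\begin{aligned}
\beta r_{c,b}+\gamma\,\mathbb EW(x^c_o)-W(x)&=-g+k\beta(\rho^2-u^2)+2ku\,\gamma\mathbb Ee_o+k\gamma\,\mathbb Ee_o^2\\
&\le-(1+2ku)g+2kw+k\beta(\rho^2+2\rho-1)\\
&\le-(1+2ku)g+2kw .
\end{aligned}$$
We have $1+2ku\ge2/3$ and $2k=2\epsilon/3$. By (4), the last line has nonpositive mean over $c\sim\lambda$, for every $b$.

Outside $J$, $W(x)$ is at least the fixed value $x$. Also, $W$ is 3-Lipschitz on $I$, so rounding a label changes it by at most $3\xi$. Thus $W+3\xi/\beta$ dominates its own Bellman update under $\mathcal B$, and hence dominates $V^*_{\mathcal B}$. Since $W(x_0)=x_0-\epsilon\rho^2/3$, the lemma follows. □

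**Part (b).** Lemma 1 with $\theta=0$ gives $M\le4D$. Let $0<\epsilon<\min\{1,D\}$, so that some pair $(c,a)$ has no lottery passing at level $\epsilon$. The function $g-\epsilon w$ is affine in the lottery and concave in $\mathbf v$. By the minimax theorem, a single OVV $\mathbf v$ has $g>\epsilon w$ for all $b\in\mathcal B$.

Apply Lemma 2 with $J=[1/4,3/4]$ and $I=[-1,2]$. Condition (5) holds because
$$x^c_o=(v_o-\mathbf p_{c,a}\cdot\mathbf v)+(x-\beta r_{c,a})/\gamma,$$
where the first term is in $[-1,1]$ and the second is in $[0,1]$. Letting $\xi\to0$ gives $L^+\ge\epsilon/48$. This proves (2). Since $M\le1$, we get $M\le4\min\{1,D\}\le192L^+$.

**Part (c).** Let $\theta,\epsilon\in(0,1]$. Suppose that some pair $(c,a)$ has no lottery with $g\le\epsilon w$ throughout $[\theta,1]^{\mathcal O}$. As before, a single $\mathbf v\in[\theta,1]^{\mathcal O}$ has $g>\epsilon w$ for all $b$.

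Apply Lemma 2 with $x_0=q_{c,a}(\mathbf v)-\gamma\theta/2$, $\rho=\theta/4$, and $I=[0,1]$. For $x\in J$,
$$x^c_o=v_o-\theta/2+(x-x_0)/\gamma\in[0,1],$$
and then $x\in[0,1]$ by the first identity in (6). Hence $L\ge\epsilon\theta^2/48$.

Consequently Lemma 1 applies at every level $\epsilon\in(48L/\theta^2,1]$, and
$$M\le\theta+192L/\theta^2 .$$
(If there is no such level, the bound exceeds 1.) Taking $\theta=7L^{1/3}$ gives $M\le11L^{1/3}$. If this $\theta$ exceeds 1 the claim is trivial, and if $L=0$ we let $\theta\to0$.

**Part (a).** A task of range $1/\alpha$ becomes standard when a suitable map $x\mapsto\tau+\alpha x$ is applied to all rewards and fixed values. Here $\alpha,\tau\ge0$ and $\alpha+\tau\le1$. The map multiplies differences of values by $\alpha$.

Strengthen test (1) by requiring it for the rewards $\tau+\alpha r$, for all $(\alpha,\tau)$ in this triangle. If every pair $(c,a)$ has a lottery that passes at level $\epsilon\in(0,1]$, then Lemma 1 gives $M_{\rm rel}\le4\epsilon$.

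Suppose instead that some pair has none. The quantities $q$ are affine in $(\alpha,\tau,\mathbf v)$, so $g-\epsilon w$ is concave in this triple. Thus a single triple has $g>\epsilon w$ for all $b$, and by continuity we may take $\alpha>0$. The construction in part (b) gives wide tasks for the rewards $\tau+\alpha r$ with loss at least $\epsilon/48-4\xi/\beta$. Undoing the map divides this loss by $\alpha$ and yields tasks of range at most $3/\alpha$. Hence $L_{\rm rel}\ge\epsilon/144$.

The first case therefore holds for every $\epsilon\in(144L_{\rm rel},1]$. Together with $M_{\rm rel}\le1$, this gives $M_{\rm rel}\le576L_{\rm rel}$. □

### Proof of Theorem 2

Let $y\le1/200$, $\beta=y^2$, and $\sigma=14y$. The outcomes are UP, DOWN, WIN, and LOSE, in that order. The single action $a\in\mathcal A$ has reward $1/2$. Each $b_j\in\mathcal B$ has reward $1/2+\gamma(1/2-y)$. The outcome distributions are
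$$\begin{aligned}
\mathbf p_a&=(\tfrac12-\beta,\ \tfrac12-\beta,\ \beta,\ \beta),&\mathbf p_{b_1}&=\mathbf p_a+\beta\,(\tfrac12,\tfrac12,-1,0),\\
\mathbf p_{b_2}&=\mathbf p_a+\beta\,(-\tfrac12,-\tfrac12,0,1),&\mathbf p_{b_3}&=\mathbf p_a+\tfrac{\beta}{4\sigma}(-1,1,0,0).
\end{aligned}$$
Write an OVV as $(m+z,\,m-z,\,v_{\rm W},\,v_{\rm L})$. The three gaps are
$$g_1=\gamma\beta\left(y-\tfrac12+v_{\rm W}-m\right),\quad g_2=\gamma\beta\left(y-\tfrac12+m-v_{\rm L}\right),\quad g_3=\gamma\beta\left(y-\tfrac12+\tfrac z{2\sigma}\right).$$
Put $g_0=\gamma\beta y$. Note that $\min\{g_1,g_2\}\le\gamma\beta(y-|m-\tfrac12|)$.

**Relearning.** Fix a standard task, let $V=V^*_{\mathcal A}$, and form each state's OVV from $V$. Call a state that is not fixed-valued *exposed* if $|m-\frac12|<3y$ and $z>7y$. Let the agent with $\mathcal B$ always choose the action with the smallest gap $g$.

At an exposed state, $g\le g_0$. At any other state that is not fixed-valued, $g\le-2g_0$: either $|m-\frac12|\ge3y$, or $z\le\sigma/2$ and $g_3\le\gamma\beta(y-\frac14)$.

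At an exposed state $|V-m|\le3\beta\le y$, so $|V-\frac12|<4y$. Its UP and DOWN successors have $|V-\frac12|>4y$, so they are not exposed. The other two outcomes have total probability at most $3\beta$.

Let $F$ equal $2g_0$ on exposed states and 0 elsewhere. At an exposed state,
$$g+\gamma\,\mathbb EF(s')\le g_0+6\beta g_0\le F(s),$$
where $s'$ is the next state. At any other state that is not fixed-valued, the left side is at most $-2g_0+2g_0=F(s)$. The agent's loss $\ell$ satisfies $\ell(s)=g+\gamma\mathbb E\ell(s')$ and vanishes at fixed-valued states. Hence $\ell\le F$, and $L\le2y^3$.

**Mapping.** Fix a lottery $\nu=(\nu_1,\nu_2,\nu_3)$. Under the OVV $(m+\sigma,m-\sigma,1,0)$ its gap is
$$\gamma\beta\big(y+(\nu_2-\nu_1)(m-\tfrac12)\big).$$
This is at least $g_0$ throughout one of the intervals $[0.1,0.5]$ and $[0.5,0.9]$. Call that interval $J$. Under the same OVV, $a$ is worth $x(m)=\frac12+\gamma(1-2\beta)(m-\frac12)$.

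Build a tree of depth $T=\lfloor10^{-5}/\beta\rfloor$ whose nodes carry a parameter $m$, starting from the midpoint of $J$. A node with $m\notin J$ or at depth $T$ has fixed value $x(m)$. From any other node, WIN and LOSE lead to fixed values 1 and 0, while UP and DOWN lead to nodes with parameters $m'$ given by $x(m')=m\pm\sigma$. The task is standard, and by induction $V^*_{\mathcal A}=x(m)$ at each node.

Run $\nu$ for $T$ steps. The probability of any WIN or LOSE is at most $3\beta T$. Conditioned on there being none, each step changes $m$ by $\pm\sigma$ plus a term of size at most $2\beta$. The signs are independent, with mean at most $\beta/\sigma$ in absolute value. Thus the displacement of $m$ is within $3\beta T<0.1$ of a martingale with variance at most $T\sigma^2\le0.002$. By Kolmogorov's inequality, the martingale ever reaches $\pm0.1$ with probability at most $0.2$.

So with probability at least $3/4$, the agent incurs a gap of at least $g_0$ at all $T$ steps. No gap in the tree is negative. The loss is therefore at least $\frac34\gamma^TTg_0=\Omega(y)$ for small $y$. □

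### Proof of Theorem 3

Regard $\mathcal O\times\mathcal Y_{\mathcal A}$ as the outcome set. Regard each pair $(b,f)$ as an action with reward $r_{c,b}$, which draws $(o,y)$ from $\mathbf p_{c,b}$ and yields $(o,f(y))$. We may assume $48\epsilon<1$. Let $\epsilon'\in(48\epsilon,1]$. We claim that each $a$ has a lottery that passes at level $\epsilon'$ in all classes at once.

Suppose not, and let $\psi_c(\nu)=\max_{\mathbf v}(g_{c,a,\nu}-\epsilon'w_{c,a,\nu})$. These functions are continuous and convex, and $\min_\nu\max_c\psi_c(\nu)>0$. The minimax theorem gives a distribution $\lambda$ with $\mathbb E_{c\sim\lambda}\psi_c(\nu)>0$ for all $\nu$. A second application, with the family $(\mathbf v^c)$ as the maximizing variable, gives OVV's that satisfy (4) at level $\epsilon'$ for all pairs $(b,f)$.

Take the task of Lemma 2 with $J=[1/4,3/4]$ and $I=[-1,2]$, and realize it as a hidden-state task. A state is a label together with a class, and its cue is the label. The answer set is $\mathcal Y_{\mathcal A}$, and the answer supplies the second component of the outcome.

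Body $\mathcal A$ can play $a$ and answer with its signal. One step of any policy for body $\mathcal B$ amounts to a random choice of $(b,f)$, independent of the current class. Lemma 2 with $\xi\to0$ therefore gives $\epsilon\ge\epsilon'/48$, a contradiction. This proves the claim, and by compactness it also holds at level $48\epsilon$.

These lotteries form the adapter. Repeat the proof of Lemma 1 with $\theta=0$ and $U=V^\pi$. A history now lists states, outcomes, proposed actions, the signals handed to the policy, and answers. Let $v^{h,a}_{(o,y)}$ be the conditional expectation of $U$ at the next history, given $h$, $a$, and $(o,y)$. The conditional law of the next history is the same with and without the adapter. By Jensen's inequality, $G(v^{h,a}_{(o,y)})$ is at most the conditional expectation of $G(U)$. So (3) again yields $E(h)\le2k\beta+\gamma\sup E$, and the loss is at most $4\cdot48\epsilon$. □

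### Proof of Theorem 4

Let $\Delta(\mathbf p,\mathbf p')=\sum_o(p_o-p'_o)^2/(p_o+p'_o)$, with $0/0=0$. This function is symmetric and jointly convex.

**Lemma 3** *Let $\epsilon\le1$. If a mapping preserves rewards and replaces each outcome distribution $\mathbf p$ by some $\mathbf p'$ with $\Delta(\mathbf p,\mathbf p')\le\epsilon^2\beta$, then its loss is at most $8\epsilon$.*

**Proof:** Fix $c$, $a$, and $\mathbf v$. Let $x=q_{c,a}(\mathbf v)$ and $Q=\sum_op'_o(v_o-x)^2$. Considering the cases $p_o\le3p'_o$ and $p_o>3p'_o$ shows that
$$p_o+p'_o\le4p'_o+4(p_o-p'_o)^2/(p_o+p'_o).$$
By the Cauchy–Schwarz inequality,
$$g=\gamma\sum_o(p_o-p'_o)(v_o-x)\le\gamma\sqrt{\Delta\,(4Q+4\Delta)}\le2\gamma\epsilon\sqrt{\beta(Q+\beta)}\le\gamma\epsilon(Q+2\beta)\le2\epsilon w .$$
Now apply Lemma 1. □

**The Empirical Domain.** Form a domain whose classes and outcomes are both the states of the auxiliary task, with that task's rewards and next-state distributions. It generates the same MDP's as the original domain. Indeed, class $s$ is class $\kappa(s)$ with some outcomes merged, and a revealing state merges none. We may therefore work in this domain. The *empirical domain* replaces each next-state distribution by its observed frequencies.

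Let $\iota=\ln(2dm|\mathcal S|/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every transition probability $p$ satisfies
$$|\hat p-p|\le\sqrt{2p\iota/n}+2\iota/(3n).$$
Then $(\hat p-p)^2/(\hat p+p)\le5\iota/n$. To see this, bound the ratio by $(\hat p-p)^2/p$ if $p\ge\iota/n$, and by $|\hat p-p|$ otherwise. Each state has at most $d$ successors, so $\Delta(\mathbf p,\hat{\mathbf p})\le5d\iota/n\le\epsilon^2\beta$ for every action. By convexity the same holds for every lottery. Assume this event from now on.

Apply Lemma 3 in both directions. The true and empirical values of any policy, mapped or not, differ by at most $8\epsilon$ on standard tasks. Rescaling by $x\mapsto(x+1)/3$ gives the bound $24\epsilon$ on wide tasks.

Set $\epsilon_1=48\cdot49\,\epsilon$ and define $K$ by $K\epsilon=8\epsilon_1+16\epsilon$. We may assume $\epsilon_1<1$, since otherwise any mapping and any single action satisfy the claims. For every $\mathcal B$ we have two facts.

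1. If $L^+\le\epsilon$, then $\hat L^+\le49\epsilon$, and so $\hat D\le\epsilon_1$ by (2).
2. A mapping that passes the empirical test at level $2\epsilon_1$ has empirical loss at most $8\epsilon_1$ by Lemma 1. Its true loss is then at most $K\epsilon$.

**Part (a).** For each $(s,a)$, the function $\nu\mapsto\max_{\mathbf v}(\hat g-\epsilon_1\hat w)$ is convex, and its minimum is nonpositive by fact 1. The inner problem maximizes a concave quadratic in at most $d$ relevant variables over a cube. Convex programming therefore finds, in polynomial time, a lottery with value at most $\epsilon_1\beta$. Since $\hat w\ge\beta$, this lottery passes at level $2\epsilon_1$, and fact 2 applies.

**Part (b).** Step 2 of ATP maximizes, for each $(s,a)$, the concave function $\mathbf v\mapsto\min_{b\in\mathcal B}(\hat g-\epsilon_1\hat w)$ to within $\epsilon_1\beta$. If it finds no positive value, then for all $s,a,\mathbf v$ some $b\in\mathcal B$ has $\hat g\le2\epsilon_1\hat w$. By the minimax theorem $\hat D\le2\epsilon_1$. So by fact 2, any returned set has $M\le K\epsilon$.

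It remains to bound the size. For fixed $s$, each possible set $\mathcal R$ consists of the actions whose vector $(\hat{\mathbf p}_{s,b},r_{s,b})\in\mathbb R^{d+1}$ lies in some halfspace. By Sauer's lemma, the union of these $|\mathcal S|$ families has VC dimension $O(d+\log|\mathcal S|)$.

We use the net theorem (Haussler & Welzl 1987; Blumer *et al.* 1989). For a family of VC dimension $d'$ and $\alpha\le1/2$, a sample of $O((d'/\alpha)\log(1/\alpha))$ independent draws meets every member of measure at least $\alpha$, with probability at least $1/2$. Take $\alpha=1/(2N)$. The set $\mathcal R$ in step 4 is disjoint from $\mathcal B$, so each round returns or doubles with conditional probability at least $1/2$.

Consider the stage with $N^*\le N<2N^*$. By fact 1, $\mathcal B^*$ has a passing lottery at level $\epsilon_1$ for each $(s,a)$, so it meets every $\mathcal R$. After $T$ doublings, some action in $\mathcal B^*$ has relevance at least $2^{T/N}$. The total relevance is at most $|\mathcal A|e^{T/(2N)}$. Hence $T\le6N\ln|\mathcal A|$. By a Chernoff bound, ATP returns no later than this stage with probability at least $1-\delta$, which gives the stated size.

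**The Lower Bound.** Take one class and all rewards equal to $1/2$. Let $\mathcal B$ consist of the $d$ deterministic actions, and let $\mathcal A=\{a\}$ have an unknown outcome distribution $\mathbf p$. Then $L^+=0$. Let the auxiliary task have one revealing state whose $d$ successors are absorbing. The only informative data are then $n$ samples from $\mathbf p$.

A lottery $\nu$ is itself a distribution over outcomes. Let $t$ be its total variation distance from $\mathbf p$. Put $v_o=(1+\sqrt\beta)/2$ where $p_o>\nu_o$, and $v_o=1/2$ elsewhere. Then $g=\gamma t\sqrt\beta/2$ and $w\le5\beta/4$, so $g\ge0.3\,t\sqrt H\,w$.

Treat $\nu$ as the only available action, and apply the construction of Theorem 1(c) with $\theta=1/2$. The loss of $\nu$ is at least $\min\{1,0.3\,t\sqrt H\}/192$. For $K\epsilon<1/192$, a loss of at most $K\epsilon$ thus forces $t=O(\epsilon/\sqrt H)$.

Estimating an arbitrary distribution on $d\ge2$ points to a sufficiently small total variation distance $\alpha$, with probability $2/3$, requires $\Omega(d/\alpha^2)$ samples (see Canonne 2020). Hence $n=\Omega(dH/\epsilon^2)$. □
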